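# Sigmoids versus ReLUs: deciding safety of a double integrator with a bang-bang neural network controller

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper establishes a limit on the decidability results behind Verisig, the approach of Ivanov et al. to verifying systems with sigmoid network controllers. Those results concern the network alone. We show that they do not extend to unbounded-time safety of the closed loop, even for the altitude axis of Verisig's quadrotor. This plant is a sampled double integrator whose thrust takes one of two values, according to the sign of the network's output. We construct one fixed hidden layer with rational parameters such that no algorithm, given the rational output weights, decides whether the position stays within a fixed bound. The initial position may be known exactly, and the initial velocity may be confined to an arbitrarily short interval $[0,\varepsilon]$. Both the sigmoid and the uncertain velocity are needed. For the same plant, with rational data and safety checked at the sampling instants, we prove decidability for ReLU networks of any depth, and for one-hidden-layer sigmoid networks when the initial velocity is known.

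## 1 Introduction

When a deep neural network (DNN) controls a physical plant, the properties that matter concern the closed loop. For networks built from rectified linear units (ReLUs), linear input/output properties can be decided with linear arithmetic [6]. Ivanov, Weimer, Alur, Pappas and Lee [5] worked with sigmoids instead. Their tool, Verisig, converts a sigmoid network into a hybrid system that can be composed with the plant.

Ivanov et al. pose two problems, reachability for the network and safety of the closed loop for all time, and ask whether they are decidable. For the first, they prove decidability under Schanuel's conjecture. They remove the conjecture for one hidden layer, given interval inputs and certain rationality assumptions. They study the second experimentally, over bounded horizons. One of their case studies is a quadrotor whose network chooses among bang-bang actions.

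Closed-loop safety is undecidable in general, since an iterated network can simulate a machine [2, 7, 13]. In these simulations, however, the network writes real numbers into the state. A bang-bang controller supplies one bit per axis and step. Moreover, every bounded trajectory of the quadrotor's altitude axis that starts at a rational state is eventually periodic. One might therefore expect the result for one hidden layer to carry over to this plant.

We show that it does not. Safety of the altitude axis is undecidable for a fixed hidden layer of sigmoids, a fixed bound, and a fixed initial set in which only the velocity is uncertain. In contrast, safety of this axis at the sampling instants is decidable for all ReLU networks with rational parameters. We are not aware of an earlier closed-loop problem that is decidable for ReLUs and provably undecidable for sigmoids. Neither result depends on a conjecture.

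The lower bound does not simulate a machine. The controller cannot cancel a small initial velocity, so the vehicle drifts slowly. We let this velocity encode a candidate solution of a Diophantine equation. The network's decision boundary places barriers with very thin gaps in the path of the drift, and the vehicle passes through all the gaps only if the equation is solvable.

The contributions, all for the bang-bang double integrator with rational data, are: 1) undecidability of unbounded-time safety for one fixed hidden layer of sigmoids; 2) a decision procedure for ReLU networks of any depth; 3) a decision procedure for one hidden layer of sigmoids when the horizon is bounded or the initial velocity is known.

Section 2 defines the problem, and Section 3 gives the decision procedures. Section 4 proves the lower bound, which Section 5 applies to the full quadrotor. Section 6 compares the results with earlier work, and Section 7 concludes.

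## 2 Problem Formulation

This section describes the plant, the controller and the property to be verified.

### 2.1 Plant Model

The quadrotor of [5, Section 5.2] has vertical acceleration $\tau-g$, where $g=9.81$ and the bang-bang thrust is $\tau\in\{7.81,11.81\}$. The acceleration is thus $2s$ with $s=\pm1$. We take the control period to be 0.1 s. We measure position $p$ in units of 0.02 m and velocity $v$ in units of 0.2 m/s. Exact integration gives

$$p_{k+1}=p_k+v_k+\tfrac12 s_k,\qquad v_{k+1}=v_k+s_k. \tag{1}$$

The tolerance of 0.32 m used in [5] becomes $|p|\le16$.

### 2.2 DNN Controller Model

The controller is a feedforward network $h:\mathbb R^2\to\mathbb R$ with rational parameters and a linear last layer. It selects $s_k=1$ if $h(p_k,v_k)\ge0$, and $s_k=-1$ otherwise.

The sigmoid $\sigma(u)=1/(1+e^{-u})$ satisfies $\tanh u=2\sigma(2u)-1$. Hence sigmoid and tanh networks with the same architecture compute the same functions. We use tanh in the proofs.

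### 2.3 Problem Statement

**Problem 1.** Given $h$, a closed bounded box $X_0\subset\mathbb R^2$ with rational endpoints, and a rational $B>0$, decide whether

$$(p_0,v_0)\in X_0\ \Rightarrow\ |p_k|\le B\quad\text{for all }k\ge0.$$

The box may be degenerate. A step with $|p_k|>B$ is called a *violation*.

**Approach.** Whatever the controller does, (1) implies

$$v_k-v_0\in\mathbb Z,\qquad p_k-p_0-kv_0\in\tfrac12\mathbb Z. \tag{2}$$

Since $p_k-p_{k-1}=v_k-s_{k-1}/2$, every step $k\ge1$ before the first violation also satisfies

$$|p_k|\le B,\qquad |v_k|\le 2B+\tfrac12. \tag{3}$$

The loop is therefore a finite memory that observes the progression $p_0+kv_0$ modulo $\frac12$. A ReLU network compares this progression with thresholds that are linear in $v_0$, which finite automata can handle. A sigmoid network allows curved thresholds, which we use to encode arithmetic.

## 3 On the Decidability of Closed-Loop Safety

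Before turning to the lower bound, we identify cases in which Problem 1 can be solved.

### 3.1 Sigmoid DNNs with a single hidden layer

The first result uses the exponential change of variables from [5, Section 3.2].

**Proposition 1.** *Let $h$ be a sigmoid network with one hidden layer. Given $h$, $X_0$, $B$ and an integer $H$, it is decidable whether some trajectory from $X_0$ has a violation by step $H$.*

*Proof.* Fix one of the finitely many action sequences. Then the states, and hence the inputs of all neurons, are rational affine functions of $(p_0,v_0)$. Membership in $X_0$ and violation are sign conditions on further rational affine functions.

Let $d$ be a common denominator of all their coefficients. The exponential of each function is a Laurent monomial in $z_1=e^{p_0/d}$, $z_2=e^{v_0/d}$ and $\gamma=e^{1/d}$. Thus the existence of a violating trajectory with these actions is expressed by a real-arithmetic formula $\exists z_1>0\,\exists z_2>0\ \psi(z_1,z_2,\gamma)$.

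Tarski's quantifier elimination reduces this formula to the signs of finitely many nonzero integer polynomials at $\gamma$. None of them vanishes, because $\gamma$ is transcendental. Their signs can therefore be found by numerical approximation. ∎

**Corollary 1.** *Problem 1 is decidable for sigmoid networks with one hidden layer if all states in $X_0$ have the same velocity.*

*Proof.* Let $v_0=a/b$ with integers $a$ and $b>0$. By (2) and (3), along one trajectory the states at steps $k\ge1$ before the first violation take at most $(4bB+1)(4B+2)$ values. If a state repeats, the trajectory is safe forever. So a first violation occurs by step $(4bB+1)(4B+2)+1$, and Proposition 1 applies. ∎

### 3.2 ReLU DNNs with multiple hidden layers

The horizon in Corollary 1 grows with the denominator of $v_0$, so the argument does not cover an interval of velocities. For ReLU networks, all denominators can be treated at once.

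**Theorem 1.** *Problem 1 is decidable for ReLU networks of any depth and width.*

*Proof.* The sets $\{h\ge0\}$, $X_0$ and $\{|p|\le B\}$ are computable Boolean combinations of rational half-planes. After scaling, membership in them is determined by the signs of finitely many forms of two kinds:

- $dp+iv+c$, with a common even integer $d>0$ and integers $i,c$, where $|i|\le\beta$ for some integer $\beta$;
- $v-c$, with $c$ rational.

Let $F$ bound the denominators in the second kind. Partition the velocity interval of $X_0$ into cells: the fractions with denominator at most $F$, and the open intervals between consecutive such fractions. It suffices to treat initial velocities in one cell $C$. The signs of the second kind at step $k$ then depend only on the integer $m_k=v_k-v_0$.

*Reduction to an automaton.* We define the *code* of a progression $(\xi+jr)_{j\ge0}$ with slope $r$ as follows. For each $j$ in turn, write the symbol $\#$ if $\xi+jr\in\mathbb Z$, and then in either case write the letter $\lfloor \xi+(j+1)r\rfloor-\lfloor \xi+jr\rfloor$. For slopes in the closure of $C$, the alphabet is finite.

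To a trajectory, associate the code of the progression $\xi_j=dp_0+jv_0$, $j\ge-\beta$. By (2), $dp_k-\xi_{dk}$ is an integer. Writing $f_k=\lfloor dp_k\rfloor$, we obtain

$$
\begin{aligned}
\lfloor dp_k+iv_k\rfloor&=f_k+im_k+\lfloor\xi_{dk+i}\rfloor-\lfloor\xi_{dk}\rfloor,\\
f_{k+1}&=f_k+dm_k+\tfrac d2s_k+\lfloor\xi_{dk+d}\rfloor-\lfloor\xi_{dk}\rfloor,\\
m_{k+1}&=m_k+s_k .
\end{aligned}
$$

Also, $dp_k+iv_k$ is an integer exactly when $\xi_{dk+i}$ is. Hence $(f_k,m_k)$ and the part of the code with indices in $[dk-\beta,\,dk+d+\beta]$ determine all signs at step $k$. They therefore determine $s_k$ and $(f_{k+1},m_{k+1})$. By (3), $f_k$ and $m_k$ are computably bounded up to and including the first violation.

We can thus construct a finite automaton $\mathcal A$ that reads the code through a sliding window. It guesses $f_0$, checks that the initial state lies in $X_0$, follows the recurrences, and accepts at a violation. Adding an integer to a progression preserves its code, so every guess of $f_0$ corresponds to an actual initial state.

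It follows that a violation with $v_0\in C$ exists if and only if $\mathcal A$ accepts a prefix of some code with slope in $C$. Rational slopes suffice. Indeed, the initial states producing a given finite sequence of signs are defined by rational linear equations and inequalities, and a nonempty set of this form contains a rational point.

*Codes with rational slope.* For $r=a/b$ in lowest terms with $b>0$, let $w_r$ be the word with letters $\lfloor(j+1)r\rfloor-\lfloor jr\rfloor$, $0\le j<b$. Given $\xi$, choose $j_0\in[0,b)$ with $j_0a\equiv\lfloor b\xi\rfloor \pmod b$. Since

$$\lfloor\xi+jr\rfloor=\big\lfloor(\lfloor b\xi\rfloor+ja)/b\big\rfloor,$$

the letters of the code are those of $w_rw_r\cdots$ from position $j_0$ onward. The symbol $\#$ occurs at index $j$ exactly when $b\xi\in\mathbb Z$ and $b\mid j+j_0$. So the codes with slope $r$ are precisely the words obtained from $w_rw_r\cdots$ or $\#w_r\#w_r\cdots$ by deleting a finite prefix that does not end in $\#$.

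Let $\mathcal L$ be the regular language of words $uu'u''$ such that $u$ does not end in $\#$ and $\mathcal A$ accepts $u'$. We must decide whether $\mathcal L$ contains a power of $w_r$ or of $\#w_r$ for some rational $r\in C$. Let $\pi$ be the morphism to the finite transition monoid of an automaton for $\mathcal L$. For a given $r$, the answer can be computed from $\pi(w_r)$ by listing powers in the monoid. It remains to compute the set $\{\pi(w_r):r\in C\cap\mathbb Q\}$.

*All slopes at once.* If $C$ is a point, this is immediate. Otherwise its endpoints $a/b<a'/b'$ are Farey neighbours, so $a'b-ab'=1$. The standard factorization of Christoffel words [1] gives

$$w_{(a+a')/(b+b')}=w_{a/b}\,w_{a'/b'}.$$

This identity holds because the triangle with vertices $(0,0)$, $(b,a)$ and $(b+b',a+a')$ has area $\frac12$ and so contains no other lattice point.

The mediant $(a+a')/(b+b')$ splits $C$ into two intervals whose endpoints satisfy the same determinant condition. Repeated splitting produces every rational in $C$. Now start from the pair $(\pi(w_{a/b}),\pi(w_{a'/b'}))$ and close under

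$$(X,Y)\mapsto(X,XY),\qquad (X,Y)\mapsto(XY,Y).$$

This computation terminates because the monoid is finite. The products $XY$ over the resulting pairs form the required set. ∎

## 4 Undecidability Using a Fixed Hidden Layer

This section proves the main result. Let $V=[-0.01,0.01]$ and $X^+=[-5,0]\times V$.

**Theorem 2.** *For all $n,D\ge1$, there are a hidden layer of tanh neurons with rational parameters and an algorithm with the following property. Given $P\in\mathbb Z[r_1,\dots,r_n]$ of degree at most $D$, the algorithm returns rational output weights for this layer such that, in the closed loop (1):*

*(a) if $P$ has no zero in $\mathbb Z^n$, every trajectory from $X^+$ satisfies $|p_k|\le7$ for all $k$;*

*(b) if $P$ has a zero in $\mathbb Z^n$, there are arbitrarily small $\alpha>0$ for which the trajectory from $(0,\alpha)$ reaches $p_k>19$.*

By the Davis–Putnam–Robinson–Matiyasevich theorem [9], there are fixed $n$ and $D$ for which the existence of an integer zero is undecidable. Theorem 2 therefore has the following consequence.

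**Corollary 2.** *There is one hidden layer for which Problem 1 is undecidable, with the output weights as the only input. This holds for every fixed $B\in[7,19]$ and every fixed $X_0$ such that $\{0\}\times[0,\varepsilon]\subseteq X_0\subseteq X^+$ for some $\varepsilon>0$.*

Section 4.1 encodes $P$ in one real number. Section 4.2 turns the encoding into a polynomial switching function, and Section 4.3 realizes such functions by networks. Section 4.4 assembles the controller.

Throughout, $P=\sum_j c_jr^j$ in multi-index notation, and $A=\max(1,\max_j|c_j|)$. A *constant* depends only on $n$ and $D$, and so do the bounds implied by $O(\cdot)$ unless stated otherwise. We write $\|u\|$ for the distance from $u$ to the nearest integer.

### 4.1 Diophantine equations as conditions on one real number

We store the unknowns as sparse digits of an integer $\rho$ in a base $Y$, following Matiyasevich and Robinson [10]. They use two independent integer variables for this purpose. Here both must be read from a single real number, which will be determined by the initial velocity.

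As an illustration, suppose that $y^2=Y^2+\rho$, where $3\mid Y$ and $\rho$ is small. Then

$$2y=2Y+\frac{\rho}{Y}+\cdots,\qquad \frac83y^3=\frac83Y^3+4\rho Y+\frac{\rho^2}{Y}+\cdots.$$

Thus fixed polynomials in $y$ reveal both $\rho/Y$ and $\rho^2/Y$ modulo 1. The next lemma develops this observation.

**Lemma 1.** *There are positive integer constants $\ell,\kappa_1,\dots,\kappa_\ell,x_0,d$, with $d$ even, for which the following holds. From $P$ one can compute Laurent polynomials*

$$Q_i(x)=i\,x^d+F_i(x),\qquad i=1,\dots,\ell,$$

*where each $F_i$ has rational coefficients of size $O(A)$ and only even exponents, all in $[-d,d-2]$, such that:*

*(a) if real numbers $x\ge x_0A$ and $\theta$ satisfy $\|Q_i(x)-\theta\|\le2x^{-\kappa_i}$ for all $i$, then $P$ has an integer zero;*

*(b) if $P$ has an integer zero, there are arbitrarily large $x$ with $\|Q_i(x)\|<x^{-\kappa_i}$ for all $i$.*

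*Proof.* Put

$$m_i=(D+1)^{i-1},\quad \mu=m_n,\quad K=(\mu+1)(D+1)+2,\quad q=4(D+1),\quad y=x^q.$$

For a multi-index $j$ with $|j|\le D$, let $\langle j\rangle=\sum_i j_im_i$. These numbers are distinct and at most $D\mu$. For $0\le k\le D$ and $1\le m\le D\mu+1$, define

$$L_{k,m}=y^{kK-m}\Big/\binom{k-m/K}{k}.$$

The denominator is positive because $m<K$. Let $C$ be a positive common denominator of all the ratios $\binom{k-m/K}{i}\big/\binom{k-m/K}{k}$ with $0\le i<k$.

*An expansion.* Suppose that $Y$ is a large multiple of $C$, that $\rho$ is an integer with $|\rho|\le Y^{\mu+1}$, and that $y^K=Y^K+\rho+O(Y^{-DK})$. We claim that

$$L_{k,m}\equiv \rho^k/Y^m+O(Y^{-3})\pmod 1. \tag{4}$$

The derivative of $u\mapsto u^{k-m/K}$ near $Y^K$ is $O(Y^{(D-1)K})$. Replacing $y^K$ by $Y^K+\rho$ therefore changes $L_{k,m}$ by $O(Y^{-K})$. Next, Taylor's theorem gives

$$(Y^K+\rho)^{k-m/K}=\sum_{i=0}^{k}\binom{k-m/K}{i}\rho^iY^{(k-i)K-m}+O\big(|\rho|^{k+1}Y^{-K-m}\big).$$

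The remainder is $O(Y^{-3})$ by the choice of $K$. After division by $\binom{k-m/K}{k}$, each term with $i<k$ is an integer, since it contains a positive power of $Y$. The term with $i=k$ becomes $\rho^k/Y^m$. This proves (4).

*The polynomials.* Set $d=q(D+1)K$, so that $x^d=(y^K)^{D+1}$. The table lists the $F_i$, beginning with $F_1$ and $F_2$. Every tolerance is a negative integer power of $x$, and $y^{-DK}$ is the smallest.

| Test | $F_i$ | Tolerance $x^{-\kappa_i}$ |
|---|---|---|
| phase | $F_1=F_2=0$ | $y^{-DK}$ |
| power | $y^K$ | $y^{-DK}$ |
| base | $y/C$ | $y^{\mu+3/2-K}$ |
| digit $m$, for $m\in\{m_1,\dots,m_n\}$ | $L_{1,m+1}$ | $x/y$ |
| digit $m$, for all other $0\le m\le\mu$ | $L_{1,m+1}$ | $y^{-3/2}$ |
| equation | $F_\ell$, given below | $y^{-3/2}$ |

The last polynomial is

$$F_\ell=\sum_{|j|\le D}c_j\,\frac{D!\,j!}{|j|!}\,L_{|j|,\langle j\rangle+1},$$

in which the multipliers of the $L$'s are integers. All $F_i$ have the stated form.

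*Proof of (a).* We take $x_0$ large enough for the estimates below. The phase tests give $\|x^d\|\le4y^{-DK}$ and $\|\theta\|\le6y^{-DK}$. Hence $\|F_i(x)\|=O(x^{-\kappa_i})$ for every $i$.

The base test gives a multiple $Y$ of $C$ with $y-Y=O(y^{\mu+3/2-K})$. The power test gives an integer $\rho$ with $y^K=Y^K+\rho+O(Y^{-DK})$. Together they imply $\rho=O(Y^{\mu+1/2})$. So $|\rho|<Y^{\mu+1}/2$, and (4) applies.

Let $\rho_m$ be a residue of least absolute value of $\rho$ modulo $Y^{m+1}$. Then $\rho_{-1}=0$ and $\rho_\mu=\rho$. The numbers $a_m=(\rho_m-\rho_{m-1})/Y^m$ are integers, and

$$\rho=\sum_{m=0}^{\mu}a_mY^m,\qquad |a_m|\le Y\,\|\rho/Y^{m+1}\|+\tfrac12 .$$

By (4) and the digit tests, $a_m=O(x)$ when $m\in\{m_1,\dots,m_n\}$. For every other $m$ we get $|a_m|\le\frac12+O(y^{-1/2})$, so $a_m=0$. Thus $\rho=\sum_i r_iY^{m_i}$ with integers $r_i=O(x)$.

Since the exponents $\langle j\rangle$ are distinct, the multinomial theorem gives

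$$\frac{\rho^{|j|}}{Y^{\langle j\rangle+1}}\equiv\frac{|j|!}{j!}\,\frac{r^j}{Y}+O(x^DY^{-2})\pmod1 .$$

We combine this with (4) and with $Ax^D\le x^{D+1}=y^{1/4}$ to obtain

$$F_\ell(x)\equiv D!\,P(r)/Y+O(y^{-7/4})\pmod 1. \tag{5}$$

Here $D!\,P(r)=O(y^{1/4})$, which is less than $Y/2$ in absolute value. The equation test now forces $P(r)=O(y^{-1/2})$. As $P(r)$ is an integer, it is zero.

*Proof of (b).* Fix a zero $r$, and let the implied bounds depend on $P$ and $r$. Let $Y$ tend to infinity through multiples of $C$. Put $\rho=\sum_i r_iY^{m_i}$ and $y=(Y^K+\rho)^{1/K}$.

Then $y^K$ and $x^d$ are integers. So the phase and power tests hold exactly, and $\|Q_i(x)\|=\|F_i(x)\|$ for all $i$. For the base test, this distance is $O(Y^{\mu+1-K})$. By (4), it is $O(Y^{-1})$ for the digits $m_1,\dots,m_n$ and $O(Y^{-2})$ for the other digits. By (5), it is $O(y^{-7/4})$ for the equation test. Each of these is eventually below its tolerance. ∎

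### 4.2 Conditions on one real number as switching curves

In Section 4.4, a vehicle with initial velocity $\alpha$ will visit the positions $p_0+4\alpha k$. We place a barrier around each point $4\alpha Q_i(x)$, with a thin gap at its centre. Testing for an integer in an interval by the sign of a product along a progression is another device from [10]. We need in addition a polynomial in position and velocity that is odd and has a quantitative margin.

**Lemma 2.** *There are positive integer constants $E\ge3$, $M$ and $x_1$ for which the following holds. From $P$ one can compute $J\in\mathbb Q[p,v]$, all of whose monomials have odd degree less than $2M$, such that:*

*(a) if $P$ has no integer zero, $0<t\le1/(x_1A)$, $\alpha=t^E/4$ and $p_0\le0$, then some point $p=p_0+4\alpha k$ with integer $k\ge0$ satisfies $0\le p\le t/2$ and $J(p,\alpha)\le-t^M$;*

*(b) if $P$ has an integer zero, there are arbitrarily small $\alpha>0$ such that $J(4\alpha k,\alpha)>0$ for all integers $k\ge0$.*

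*Proof.* Let $E>d+1$ be a prime. Let $\Phi$ consist of the $4\ell$ polynomials

$$t^E\big(Q_i(1/t)\pm t^{\kappa_i}\big),\qquad t^E\big(Q_i(1/t)\pm\tfrac23\big),\qquad i=1,\dots,\ell .$$

Consider

$$G=\prod_{\varphi\in\Phi}\ \prod_{\zeta^E=1}\big(p-\varphi(\zeta t)\big).$$

Each inner product is the resultant, with respect to $u$, of $u^E-t^E$ and $p-\varphi(u)$. So $G$ is a computable rational polynomial in $p$ and $v=t^E/4$, and its degree is bounded by a constant.

Since $E$ is odd and each $Q_i$ is even, the map $\varphi(t)\mapsto-\varphi(-t)$ permutes $\Phi$. The number of factors is even, so $G(-p,-v)=G(p,v)$. Hence

$$J=(p+v)\,G$$

has only monomials of odd degree.

Now let $0<t\le1/(x_1A)$, where $x_1\ge\max(x_0,6)$ is a sufficiently large constant. Put $x=1/t$ and $\alpha=t^E/4$. If $\varphi$ is built from $Q_i$, then

$$\varphi(\zeta t)=i\,(\zeta t)^{E-d}+O(t^{E-d+1}).$$

For $\zeta\ne1$, the number $\zeta^{E-d}$ is not real. Thus $|p-\varphi(\zeta t)|\ge t^E$ for every real $p$. These factors come in conjugate pairs, so their product is positive.

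Write $p=t^E\nu$ and $\delta_i=|\nu-Q_i(x)|$. The factors with $\zeta=1$ have product

$$\prod_{i=1}^{\ell}t^{4E}\,\big(\delta_i^2-t^{2\kappa_i}\big)\big(\delta_i^2-\tfrac49\big). \tag{6}$$

This expression determines the sign of $G(p,\alpha)$.

*Proof of (a).* Apply Lemma 1(a) with $\theta=p_0/(4\alpha)$. Some $i$ has $\|Q_i(x)-\theta\|>2t^{\kappa_i}$. Choose $\nu\in\theta+\mathbb Z$ nearest to $Q_i(x)$, so that $2t^{\kappa_i}<\delta_i\le\frac12$.

For each $j$ we have $Q_j(x)=jx^d+O(x^{d-1})$. It follows that $\delta_j\ge1$ for $j\ne i$, and that $0<\nu\le(\ell+1)x^d$. Therefore $k=\nu-\theta$ is positive and $0<p\le t/2$.

Exactly one of the $\ell$ terms in (6) is negative. With $\kappa=\max_j\kappa_j$, each of the $4\ell E$ factors of $G$ has absolute value at least $t^{E+\kappa}$. Moreover, $p+\alpha\ge t^{E+1}$. So $J(p,\alpha)\le-t^M$ for every $M\ge4\ell E(E+\kappa)+E+1$. We fix such a constant $M$ that also bounds the degree of $J$.

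*Proof of (b).* Take a large $x$ from Lemma 1(b), and let $\nu=k\ge0$ be an integer. For each $i$, either $\delta_i<t^{\kappa_i}$ or $\delta_i>1-t^{\kappa_i}>\frac23$. Every term in (6) is then positive, and so is $p+\alpha$. ∎

### 4.3 Polynomials as networks

The gaps in Lemma 2 shrink to zero with $\alpha$, so uniform approximation of $J$ is not enough. We need an error that vanishes to high order at the origin. The tools are finite differences and powers of linear forms, both familiar from approximation theory [11]. Oddness lets us match the Taylor coefficients exactly with rational parameters.

In the rest of Section 4, a *network* is a rational linear combination of functions $\tanh(w_1p+w_2v+b)$ with $w_1,w_2\in\mathbb Q$ and $b\in\{0,1\}$. Put

$$\Omega=[-20,20]\times[-2,2],\qquad \omega=(p^2+v^2)^M .$$

**Lemma 3.** *(a) If $i+j$ is odd and less than $2M$, there is a network $g_{ij}$ with $g_{ij}-p^iv^j=O(\omega)$ on $\Omega$.*

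*(b) Let $S_+,S_-\subset\Omega$ be disjoint compact sets, let $c\in\mathbb R$, and let $w$ be $\omega$ or $v^2\omega$. There is a network $g$ with $|g-cw|\le w/2$ on $S_+$ and $|g+cw|\le w/2$ on $S_-$.*

*Proof.* (a) Let $k=i+j$. The monomial $p^iv^j$ is a rational combination of the powers $(p+av)^k$, $a=0,\dots,k$. It therefore suffices to treat $u^k$, where $u$ is a rational linear form.

The Taylor series of tanh at zero contains only odd powers, and their coefficients $\tau_1,\tau_3,\dots$ are nonzero rationals. Choose rationals $\gamma_1,\dots,\gamma_M$ such that

$$\sum_{a=1}^M\gamma_aa^{m}=\begin{cases}1/\tau_k,&m=k,\\0,&m\ne k,\end{cases}\qquad m=1,3,\dots,2M-1 .$$

Up to scaling of the unknowns, this is a Vandermonde system in the distinct numbers $a^2$, so it is solvable. Then $\sum_a\gamma_a\tanh(au)=u^k+O(|u|^{2M+1})$, and the error is $O(\omega)$ on $\Omega$.

(b) We first approximate an arbitrary monomial $p^iv^j$, of degree $k$, with small *relative* error. For rational $\lambda>0$, the network

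$$\sum_{a=0}^i\sum_{b=0}^j(-1)^{k-a-b}\binom ia\binom jb\tanh\big(1+\lambda(ap+bv)\big)$$

is an iterated finite difference. It equals

$$\lambda^kp^iv^j\int_{[0,1]^k}\tanh^{(k)}\Big(1+\lambda p\sum_{m\le i}u_m+\lambda v\sum_{m>i}u_m\Big)\,du .$$

As $\lambda\to0$, the integral tends to $\tanh^{(k)}(1)$ uniformly on $\Omega$. By the equation $\tanh'=1-\tanh^2$, this limit is the value of a nonzero integer polynomial at the transcendental number $\tanh1$. It is therefore nonzero. After a rational rescaling we obtain, for any $\epsilon>0$, a network that differs from $p^iv^j$ by at most $\epsilon|p^iv^j|$ on $\Omega$.

By the Weierstrass theorem, some rational polynomial $R$ is within $\frac14$ of $\pm c$ on $S_\pm$. Expand $wR$ as a sum of products of a term of $w$ and a term of $R$. Approximate each product with relative error $\epsilon$. All terms of $w$ are nonnegative, so the total error is at most $\epsilon w$ times the sum of the absolute values of the terms of $R$. For small $\epsilon$, this is at most $w/4$ on $\Omega$. ∎

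### 4.4 The closed-loop system

*Proof of Theorem 2.* We use four pairwise disjoint compact subsets of $\Omega$:

$$
\begin{aligned}
R_+&=\big([-20,-1.6]\times V\big)\ \cup\ \big([-20,20]\times(V-1)\big),\\
R_-&=\big(([-1.4,-0.1]\cup[0.8,1.1])\times V\big)\ \cup\ \big([-20,20]\times(V+1)\big),\\
U&=[0,0.25]\times V,\\
W&=[1.2,20]\times V .
\end{aligned}
$$

The action will be $\pm1$ on $R_\pm$. The barriers lie in $U$, and $W$ is the exit.

*The hidden layer.* Lemma 3(b), with $c=5/2$ and $c=3/2$, gives networks $h_0$ and $h_1$ such that

$$
\begin{aligned}
2\omega\le h_0\le3\omega\ &\text{ on }R_+\cup U\cup W, &\quad -3\omega\le h_0\le-2\omega\ &\text{ on }R_-,\\
v^2\omega\le h_1\le2v^2\omega\ &\text{ on }R_+\cup U, &\quad -2v^2\omega\le h_1\le-v^2\omega\ &\text{ on }R_-\cup W .
\end{aligned}
$$

The hidden layer consists of the neurons of $h_0$, $h_1$ and all the $g_{ij}$ of Lemma 3(a). It does not depend on $P$.

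Fix an integer constant $c^*$ such that $|g_{ij}-p^iv^j|\le c^*\omega$ on $\Omega$ and $|g_{ij}|\le c^*\omega$ on $R_+\cup R_-\cup W$. The second bound is possible because this compact set avoids the origin. These finitely many networks and constants are built into the algorithm.

*The output weights.* Given $P$, compute $J=\sum J_{ij}p^iv^j$ by Lemma 2, and put

$$\eta=\frac1{1+c^*\sum|J_{ij}|},\qquad t_0=\min\Big(\frac1{x_1A},\frac\eta{15}\Big),\qquad \alpha_0=\frac{t_0^E}{4}.$$

The controller is

$$h=h_0+\frac5{\alpha_0^2}\,h_1+\eta\sum J_{ij}\,g_{ij}.$$

Its last summand is within $\omega$ of $\eta J$ on $\Omega$. It also has absolute value at most $\omega$ on $R_+\cup R_-\cup W$. This gives three properties.

- **(H1)** We have $h>0$ on $R_+$ and $h<0$ on $R_-$.
- **(H2)** On $W$ we have $1-10v^2/\alpha_0^2\le h/\omega\le4-5v^2/\alpha_0^2$. So $h<0$ there if $v\ge\alpha_0$, and $h>0$ if $|v|\le\alpha_0/4$.
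- **(H3)** On $U$, if $0<v\le\alpha_0$, we have $\eta J\le h\le\eta J+14\omega$.

*The return map.* Fix an initial velocity $\alpha\in V$. Suppose that $v_k=\alpha$ and $|p_k|\le19$. Then $|p_{k+1}-p_k|\le0.51$ and $v_{k+1}\in V+s_k$, so (H1) gives $s_{k+1}=-s_k$. Thus $v_{k+2}=\alpha$ and $p_{k+2}=T(p_k)$, where

$$T(p)=p+2\alpha+s(p)$$

and $s(p)$ is the action selected at $(p,\alpha)$. For part (a), it is enough to keep the iterates of $T$ in $[-6,3]$.

We call $Z=[-6,-0.1]$ the *trap*. It is invariant under $T$, for the following reasons:

- on $[-6,-1.6]$ the action is $+1$, and the image lies in $[-5.02,-0.58]$;
- on $[-1.4,-0.1]$ the action is $-1$, and the image lies in $[-2.42,-1.08]$;
- on $(-1.6,-1.4)$ either action gives a point of $[-2.62,-0.38]$.

We call $(-0.1,0.05]$ the *corridor*. Let $p$ lie in the corridor. If $s(p)=-1$, then $T(p)\in Z$. If $s(p)=1$, then $T(p)\in[0.8,1.1]$, and (H1) gives $T^2(p)=p+4\alpha$. So a trajectory in the corridor moves in increments of $4\alpha$ until it is trapped or leaves the corridor.

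*Proof of (a).* Suppose that $P$ has no integer zero, and let $(p_0,\alpha)\in X^+$. We may assume $p_0\notin Z$, so $p_0\in(-0.1,0]$. There are three cases.

If $\alpha\le0$, the points $p_0+4\alpha k$ can leave the corridor only by entering $Z$. The iterates therefore stay in $[-6,1.1]$.

If $0<\alpha\le\alpha_0$, write $\alpha=t^E/4$ with $0<t\le t_0\le\frac1{15}$. Lemma 2(a) gives a point $p=p_0+4\alpha k$ in $[0,t/2]$ with $J(p,\alpha)\le-t^M$. This point and all earlier points of the progression lie in the corridor. Since $\omega(p,\alpha)\le t^{2M}$ and $t^M\le\eta/15$, (H3) gives

$$h(p,\alpha)\le-\eta t^M+14t^{2M}<0 .$$

So the trajectory is sent into the trap at this point or earlier. Again the iterates stay in $[-6,1.1]$.

If $\alpha>\alpha_0$, the action is $+1$ on $[-6,-1.6]$ by (H1) and $-1$ on $[1.2,3]$ by (H2). Each application of $T$ moves a point by between $0.98$ and $1.02$ in the direction of the action. Hence $[-6,3]$ is invariant.

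*Proof of (b).* Suppose that $P$ has an integer zero. Take any $\alpha\le\alpha_0/4$ provided by Lemma 2(b), and start at $p_0=0$. By (H3), the action is $+1$ at every point $p=4\alpha k$ in $[0,0.25]$. At such a point, $T^2(p)$ is therefore $p+4\alpha$ or $p+2+4\alpha$.

If $p\ge0.2$, then $(T(p),\alpha)\in W$, and (H2) forces the second alternative. Since $4\alpha<0.05$, the progression cannot skip $[0.2,0.25]$, so the second alternative eventually occurs. The position is then at least 2. From there, (H2) shows that every application of $T$ adds more than 1, until the position exceeds 19. ∎

**Remark.** In case (a), the position between sampling instants is always within $0.51$ of an iterate of $T$. Thus Theorem 2 and Corollary 2 also hold when the bound is required at all real times.

## 5 Case Study Application

We now return to the six-dimensional quadrotor of [5], with the planner at rest at the origin and a period of 0.1 s. The network has eight outputs, one for each bang-bang action, and the largest output is selected. Ties are resolved toward positive acceleration on each axis.

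The initial set in [5] has horizontal position in $[-0.05,0.05]^2$ and all other states equal to zero. We enlarge it only by letting the vertical velocity range over $[0,\varepsilon]$, for a fixed $0<\varepsilon\le0.002$ m/s.

**Corollary 3.** *For this quadrotor and initial set, it is undecidable whether all three position coordinates stay within 0.32 m of the planner for all time. This holds for tanh networks with one fixed hidden layer and rational output weights.*

*Proof.* Let $h_z$ be the network of Corollary 2, with its inputs rescaled to SI units. For the horizontal axes, let $h_x$ and $h_y$ be $-\tanh(\text{position}+\text{velocity})$, also in SI units. Give the action with acceleration signs $(s_x,s_y,s_z)$ the score $s_xh_x+s_yh_y+s_zh_z$. Maximizing the score chooses the three signs separately.

A horizontal axis has acceleration $\pm g\tan0.1$, whose magnitude lies between $0.98$ and $1$. In its own units it obeys (1), and its action is opposite to the sign of $p+10v$. It starts at $(p,0)$ with $|p|\le6$. If the first action is $s$, the second is $-s$, and the state becomes $(p+s,0)$ with $|p+s|\le6$. The horizontal deviations therefore stay below 0.07 m. Safety is decided by the vertical axis alone, and Corollary 2 applies with $B=16$. ∎

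Ivanov et al. verify 30 steps of this model and suggest skipping states that have already been verified. Corollary 1 shows that repetition of states does settle the altitude axis when its initial velocity is known. Once the velocity is uncertain, no procedure can certify exactly the safe instances of Corollary 2, even if it may run forever on the unsafe ones. Such a procedure would enumerate the unsolvable Diophantine equations. This is so although the safe instances of Theorem 2 stay within 0.14 m, less than half the tolerance.

There is also no computable bound, in terms of the output weights, on the horizon needed to find a violation. Together with Proposition 1, such a bound would decide safety.

## 6 Comparison with other decidability results

The closest closed-loop result is due to Schilling and Zimmermann [13]. They prove undecidability for ReLU controllers and a plant that copies the network's output into its state. They use three state variables and six hidden layers, or one hidden layer and a growing number of state variables. Bournez, Cohen and Wurm [2] prove undecidability for iterated ReLU networks of width four on a cube. Earlier, Koiran, Cosnard and Garzon [8] simulated Turing machines by piecewise-affine maps of the plane, and Kilian and Siegelmann [7] did so with recurrent sigmoid networks.

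All of these constructions design the update of the state. In Theorem 2 the update is the fixed linear map (1), and the network contributes one bit per step. Theorem 1 shows that the piecewise-linear constructions cannot be transferred to Problem 1.

For networks in isolation, Isac, Zohar, Barrett and Katz [4] show that verification with a combination of activations that includes the sigmoid is equivalent to Tarski's exponential function problem. That equivalence gives decidability under Schanuel's conjecture, so it does not prove that sigmoids and ReLUs differ in decidability. The separation for Problem 1 is unconditional:

| Controller | Known initial velocity | Interval of initial velocities |
|---|---|---|
| ReLU, any depth | decidable (Theorem 1) | decidable (Theorem 1) |
| Sigmoid, one hidden layer | decidable (Corollary 1) | undecidable (Corollary 2) |

Besides the devices from [10] credited in Section 4, two ideas have precedents. Richardson [12] packed several unknowns into one real variable using nested sine functions, whereas Lemma 1 uses only polynomials modulo 1. Automata have also been used to decide properties of codings of rotations uniformly in the slope, notably by Hieronymi et al. [3]. Theorem 1 is in the same spirit.

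## 7 Conclusion and Future Work

We have shown that decidability for one hidden layer of sigmoids does not extend from the network to unbounded-time safety of the closed loop. It fails for a bang-bang double integrator with a fixed hidden layer and an arbitrarily small uncertainty in the initial velocity. With rational data and safety checked at the sampling instants, decidability returns if the horizon is bounded, if the velocity is known, or if the sigmoids are replaced by ReLUs.

Three questions remain open. First, our hidden layer is very large, and we do not know the least number of neurons that gives undecidability. Second, the construction relies on exact measurements and exact weights, so it says nothing about systems with noise. Finally, Theorem 1 concerns a single axis. A ReLU network that couples several axes observes a rotation of a higher-dimensional torus, where the factorization used in Section 3.2 is not available.
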